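# Memory Without Fine Tuning: Tackling Unknown Imbalance in Finite-State Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns continually with finite-state synapses overwrites its old memories. Fusi and Abbott (2007) found that memory lifetime can grow quadratically in the number of synaptic states if potentiation and depression are exactly balanced. Without this fine tuning they obtained only linear growth. In this work, we determine the price of an unknown imbalance over all Markov synapses. If the probability of potentiation is known only to lie in an interval of width $\delta$, then $N$ synapses need $\Theta(\sqrt N+\delta N)$ states each to keep all of the last $\Omega(N)$ memories retrievable. Necessity follows from a sharp conservation law. Sufficiency holds even for binary efficacies, by adapting symmetric point tracking from analog in-memory training. We further show that chopping removes this price. If any fixed fraction of ages may be skipped, or if two groups of synapses are read separately, then $\Theta(\sqrt N)$ states are necessary and sufficient, as for a perfectly tuned synapse.

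## 1 Introduction

Brains and neuromorphic chips learn from an unending stream of data, using synapses with few distinguishable states. Every new memory therefore damages the old ones (Amit & Fusi, 1994). A population of $N$ unbounded synapses can hold order $N$ random memories. A basic question in continual learning is how many states a bounded synapse needs to do as well.

Consider the standard benchmark (Fusi & Abbott, 2007; Lahiri & Ganguli, 2013). A *synapse* consists of $M$ states, two stochastic matrices $A,B$ with $A+B$ irreducible, and a nonconstant *efficacy* $w\in\mathbb R^M$. It is *binary* if $w\in\{\pm1\}^M$. Plasticity events arrive as a Poisson process of rate one. Independently, each is a potentiation ($x=+1$, transition matrix $A$) with probability $f$, and otherwise a depression ($x=-1$, matrix $B$).

To store a tracked memory, we apply one such event $x$ to the stationary synapse. If $X_t$ is the state a time $t$ later, the *memory curve* is

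$$\rho_f(t):=\operatorname{Corr}\big(x,w(X_t)\big).\tag{1}$$

For $N$ independent synapses, the signal-to-noise ratio (SNR) is $\sqrt N\rho_f(t)$. This is the mean centered overlap between the efficacies and the stored pattern, divided by the standard deviation of the overlap with an unstored pattern.

> **Definition 1.1 (Robust lifetime).** Let $I=[f_-,f_+]\subseteq[1/4,3/4]$ have width $\delta$, and let $\varepsilon\in[0,1/2]$. The lifetime $T_\varepsilon=T_\varepsilon(N,M,I)$ is the supremum of all $T$ for which some synapse with at most $M$ states and some set $G\subseteq[0,T]$ of measure at least $(1-\varepsilon)T$ satisfy
> $$\sqrt N\rho_f(t)\ge1\qquad\text{for all }f\in I,\ t\in G.$$

Thus $T_0$ requires every age to be retrievable, and $\delta=0$ is the tuned case.

Fusi and Abbott (2007) identified a *fine-tuning problem*. A counter with hard bounds has a lifetime quadratic in $M$, so it reaches lifetime $\Omega(N)$ with $O(\sqrt N)$ states. However, it must be balanced precisely. A counter with soft bounds needs no tuning, but its lifetime is linear in $M$, so it needs order $N$ states. After examining other variants, they concluded that progress would take a more radical change of the storage model. That conclusion rests on examples, which leaves a first question.

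**Q1)** *Over all possible synapses, how many states does an unknown imbalance cost?*

Analog in-memory training faces a similar obstacle, since asymmetric updates pull each weight towards an unknown symmetric point. Xiao et al. (2026) avoid calibrating this point in advance. They track it with a slow reference, use only the residual from that reference, and separate signal from drift with a sign-flipping chopper. Their reference is held digitally, whereas a synapse must pay for every auxiliary variable in states. This raises a second question.

**Q2)** *Can tracking or chopping, carried out inside a finite-state synapse, match a tuned synapse?*

### 1.1 Our contributions

Let $M_\delta:=\min\{M^2,M/\delta\}$. Asymptotic statements assume $M\ge24$ and $N\ge192^2$, and their constants are absolute unless $\varepsilon$ is declared fixed.

**C1)** We prove a sharp conservation law: the squared area under the memory curve, integrated over $f$, is at most $M-1$. Hence no untuned synapse beats the linear scaling of soft bounds when every age must be retrievable.

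**C2)** We construct a binary synapse that tracks the imbalance and matches this limit for every $\delta$. Together with C1, this gives
$$T_0=\Theta\big(\min\{N,\sqrt{NM_\delta}\}\big).$$
In contrast, binary synapses with nonnegative memory curves have lifetime $O(\sqrt N/\delta)$, however many states they have.

**C3)** We construct a chopped binary synapse that recovers the quadratic scaling without tuning. It gives $T_\varepsilon=\Omega(\varepsilon^5\min\{N,M\sqrt N\})$. For fixed $\varepsilon>0$, its number of states is of optimal order for lifetime $\Omega(N)$.

| Imbalance | Ages that must be retrievable | States needed for lifetime $\Omega(N)$ |
|---|---|---|
| Known (earlier work) | All | $\Theta(\sqrt N)$ |
| Unknown | All | $\Theta(\sqrt N+\delta N)$ |
| Unknown | All but a fixed fraction | $\Theta(\sqrt N)$ |
| Unknown | All, each by one of two groups | $\Theta(\sqrt N)$ |

### 1.2 Related works

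Hidden states extend synaptic memory in the cascade model (Fusi et al., 2005) and the bidirectional cascade (Benna & Fusi, 2016). The latter attains an SNR of $\sqrt{N/t}$, up to a logarithmic factor, for balanced inputs. Closest to our question, Lahiri and Ganguli (2013) bound the area under the SNR curve of any binary synapse by $\sqrt N(M-1)$. Wang et al. (2026) give a machine-checked proof of this bound, and an entropy bound on forgetting for balanced inputs. These bounds concern one value of $f$ at a time, so they do not distinguish tuned from untuned synapses. Removing drift with a sliding reference is an old idea (Bienenstock et al., 1982; Zenke & Gerstner, 2017). Our concern is its cost in states.

Our tools also draw on finite-memory estimation. The soft-bound counter is the estimator of Samaniego (1973). Leighton and Rivest (1986) proved it order-optimal using the Markov chain tree theorem, and Theorem 2.1 starts from their polynomial representation of the stationary law. The resulting gap between testing accuracy $1/M$ and estimation accuracy $1/\sqrt M$ was studied by Jain and Tyagi (2018). Estimation bounds do not by themselves limit memory, as our chopped synapse shows. The layout of Algorithm 1, a line of small chains tuned to different biases, resembles the estimator of Berg et al. (2021). They output the index of the current chain, whereas we output the position inside it. Reading out the residual from a tracked reference follows Xiao et al. (2026), who build on the chopped training of Rasch et al. (2024).

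## 2 State Complexity of Unknown Imbalance

In this section, we express the memory curve through the generator of the synapse and derive limits that hold for every design.

### 2.1 Mathematical Model of the Memory Curve

Let $L=fA+(1-f)B-\mathrm{Id}$, let the row vector $\pi=\pi_f$ be its stationary law, and put $h_t=e^{tL}w$. Conditioning on $x$ gives

$$c_f(t):=\operatorname{Cov}\big(x,w(X_t)\big)=2f(1-f)\,\pi(A-B)h_t,\qquad \rho_f(t)=\frac{c_f(t)}{2\sqrt{f(1-f)}\,\operatorname{sd}_\pi(w)}.\tag{2}$$

For binary synapses $|c_f|\le|\rho_f|$, and Lahiri and Ganguli use $\sqrt Nc_f$ as the SNR. We prove limits for $\rho_f$ and guarantees for $c_f$, so our lifetime results hold under both conventions.

**Remark.** The imbalance may also come from the device. Suppose that inputs are balanced, but potentiation and depression take effect only with probabilities $f$ and $1-f$. Then (2) and $\pi L=0$ show that the covariance is $c_f(t/2)/2$.

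### 2.2 Lifetime Analysis for General Synapses

**Theorem 2.1 (Conservation law).** *Every $M$-state synapse satisfies*

$$\int_0^1\Big(\int_0^\infty\rho_f(t)\,dt\Big)^2df\le M-1,\qquad\int_0^1\sup_{T\ge0}\Big(\int_0^T\rho_f(t)\,dt\Big)^2df\le4(M-1).$$

*The soft-bound counter attains equality in the first bound.*

The proof is in Appendix B.1. A synapse thus has a fixed budget to spread over the possible imbalances. An area of order $M$ is possible only on a set of imbalances of measure $O(1/M)$.

The area is a signed quantity, so we also need bounds that exclude cancellation.

**Lemma 2.2.** *Every $M$-state synapse and every $f\in[1/4,3/4]$ satisfy*

$$\int_0^\infty\rho_f(t)^2\,dt\le1,\qquad\int_0^\infty|\rho_f(t)|^{3/2}\,dt\le2\sqrt M.$$

**Theorem 2.3 (Lifetime limits).** *For every $\varepsilon\in[0,1/2]$,*

$$T_\varepsilon\le\min\Big\{2N,\ \ 4\sqrt M\,N^{3/4},\ \ 10\sqrt{NM_\delta}+16\varepsilon N\Big\}.$$

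A stronger limit applies to many familiar binary models.

**Proposition 2.4.** *Let $\delta>0$. Suppose that a binary synapse has $\rho_f(t)\ge0$ for all $f\in I$ and $t\ge0$. Then for some $f\in I$, the ages with SNR at least one have measure at most $2\sqrt N/\delta$.*

These three results are proved in Appendices B.2–B.4. Proposition 2.4 covers counters with hard or soft bounds whose position is thresholded. A binary synapse therefore needs a different mechanism to reach Theorem 2.3.

## 3 Dynamic Imbalance Tracking

In this section, we first attain the limit for $\varepsilon=0$ by tracking. We then use chopping to pass it for $\varepsilon>0$.

### 3.1 Basic Design

Suppose that a reference $Q$ is within $O(1/m)$ of $f$. Consider a counter with $m$ levels that accepts potentiations with probability $1-Q$ and depressions with probability $Q$. Its drift is the residual $f-Q$, so it behaves like a tuned counter. If the reference is wrong, the counter saturates, and the side on which it saturates tells the reference which way to move.

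Let $\theta(f)=\log\frac f{1-f}$ and $J=\lfloor m(\theta(f_+)-\theta(f_-))\rfloor+1$. Define references $Q_0,\dots,Q_{J-1}\in I$ by $\theta(Q_j)=\theta(f_-)+j/m$.

> **Algorithm 1: Tracking synapse**
>
> **Parameters:** an even integer $m\ge2$ and a tracking rate $\eta\in(0,1]$.
>
> **State:** $(j,P)$ with $0\le j<J$ and $0\le P<m$.
>
> 1. On a potentiation with $P<m-1$, increase $P$ by one with probability $1-Q_j$.
> 2. On a depression with $P>0$, decrease $P$ by one with probability $Q_j$.
> 3. On a potentiation with $P=m-1$ and $j<J-1$, move to $(j+1,0)$ with probability $\eta(1-Q_j)$.
> 4. On a depression with $P=0$ and $j>0$, move to $(j-1,m-1)$ with probability $\eta Q_{j-1}$.
>
> **Efficacy:** $+1$ if $P\ge m/2$, and $-1$ otherwise.

**Theorem 3.1 (Memory curve of Algorithm 1).** *The tracking synapse has at most $m+6\delta m^2$ states. For all $f\in I$ and $t\ge0$,*

$$c_f(t)\ge\frac{\mathbf 1\{t\le m^2/24\}}{48m}-\frac{144\,\eta\,(1+t)}m.$$

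**Corollary 3.2 (Optimal lifetime).** *We have $T_0=\Theta(\min\{N,\sqrt{NM_\delta}\})$, and binary synapses attain this order. In particular, $T_0=\Omega(N)$ if and only if $M=\Omega(\sqrt N+\delta N)$.*

Combining several scales makes recent memories strong as well.

**Corollary 3.3 (Power-law forgetting).** *For every $T\ge2$, some binary synapse with $O(\sqrt T+\delta T)$ states satisfies*

$$c_f(t)=\Omega\Big(\frac1{\sqrt{1+t}\,\log T}\Big)\qquad\text{for all }f\in I,\ t\in[0,T].$$

The proofs are in Appendix C. Up to logarithmic factors, Corollary 3.3 gives the forgetting curve of Benna and Fusi (2016) without assuming balance.

### 3.2 Enhancement via Chopping

Theorem 2.1 limits the response to a constant change of the input. Chopping moves the signal to a nonzero frequency, where this limit no longer applies.

Storing a chopper and an integrator separately would multiply their numbers of states. We therefore let one ring serve as both. The position on the ring selects a chopper value, and the chopped input is accumulated as an advance or delay of that same position. For a ring of $n$ stages, we use the sawtooth

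$$s_i=\frac12-\frac i{n-1},\qquad i=0,\dots,n-1.$$

> **Algorithm 2: Chopped synapse**
>
> **Parameters:** integers $\ell,k$ and $n=\ell k$, and a window start $a\in\{0,\dots,n-k\}$.
>
> **States:** $(i,0)$ and $(i,1)$ for each stage $i$ modulo $n$.
>
> 1. On an event $x$ in state $(i,0)$, move to $(i+1,0)$ with probability $(1+s_ix)/2$. Otherwise move to $(i,1)$.
> 2. On any event in state $(i,1)$, move to $(i+1,0)$.
>
> **Efficacy:** $+1$ on stages $a,\dots,a+k-1$, and $-1$ elsewhere.

Stage $i$ lasts $3/2-(2f-1)s_i/2$ on average. Since $\sum_is_i=0$, a lap has mean duration $\tau=3n/2$ *for every $f$*. The imbalance cancels on each lap without being estimated. Define the exceptional ages

$$\mathcal E=\{t:\ |t-r\tau|\le4k\text{ for some integer }r\ge1\}.$$

**Theorem 3.4 (Memory curve of Algorithm 2).** *Let $\ell\ge16$ be even and let $n\ge768\ell^3$. For every $f\in[1/4,3/4]$ and $0\le t\le n^2/(768\ell^3)$, the bound*

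$$c_f(t)\ge\frac1{24\,\ell\,n}$$

*holds if $a=n-k$ and $t\notin\mathcal E$, and also if $a=n/2$ and $t\in\mathcal E$.*

For fixed $\ell$, a synapse with $2n$ states thus keeps a signal of order $1/n$ for a time of order $n^2$, as a tuned counter does.

**Corollary 3.5 (Overall state complexity).**

*(i) Binary synapses attain $T_\varepsilon=\Omega(\varepsilon^5\min\{N,M\sqrt N\})$. For fixed $\varepsilon>0$, we have $T_\varepsilon=\Omega(N)$ if and only if $M=\Omega(\sqrt N)$.*

*(ii) Let $M$ and $N$ exceed an absolute constant. There are two groups of $\lfloor N/2\rfloor$ binary synapses, with at most $M$ states each, such that for all $f\in I$ every age up to $\Omega(\min\{N,M\sqrt N\})$ has SNR at least one in some group. Covering all ages up to $\Omega(N)$ with two groups requires $M=\Omega(\sqrt N)$.*

The proofs are in Appendix D.

**Remark.** Our bounds on $c_f$ hold on sets of ages that do not depend on $f$. They therefore persist when each synapse has its own imbalance in $I$. The chopped design does rely on the common event rate assumed in the benchmark.

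## 4 Conclusions

We have answered the fine-tuning question for Markov synapses. When a single overlap must recognize every recent memory, a fixed uncertainty about the imbalance squares the number of states needed for lifetime $\Omega(N)$. Tracking attains this limit with binary efficacies. When a small fraction of ages may be skipped, or two overlaps are available, chopping removes the penalty.

Our characterization of $T_0$ is tight across all regimes of $N$, $M$ and $\delta$. For $\varepsilon>0$, it is tight for lifetimes proportional to $N$. We do not determine $T_\varepsilon$ for $M\ll\sqrt N$, or its best dependence on $\varepsilon$. All results concern stationary synapses, and the constants are not optimized.

## References

- Amit, D. J. and Fusi, S. Learning in neural networks with material synapses. *Neural Computation*, 1994.
- Benna, M. K. and Fusi, S. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 2016.
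- Berg, T., Ordentlich, O., and Shayevitz, O. Deterministic finite-memory bias estimation. *COLT*, 2021. arXiv:2206.09390.
- Bienenstock, E. L., Cooper, L. N., and Munro, P. W. Theory for the development of neuron selectivity. *Journal of Neuroscience*, 1982.
- Fusi, S. and Abbott, L. F. Limits on the memory storage capacity of bounded synapses. *Nature Neuroscience*, 2007.
- Fusi, S., Drew, P. J., and Abbott, L. F. Cascade models of synaptically stored memories. *Neuron*, 2005.
- Jain, A. and Tyagi, H. Effective memory shrinkage in estimation. *ISIT*, 2018.
- Lahiri, S. and Ganguli, S. A memory frontier for complex synapses. *NeurIPS*, 2013.
- Leighton, F. T. and Rivest, R. L. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 1986.
- Rasch, M. J., Carta, F., Fagbohungbe, O., and Gokmen, T. Fast and robust analog in-memory deep neural network training. *Nature Communications*, 2024.
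- Samaniego, F. J. Estimating a binomial parameter with finite memory. *IEEE Transactions on Information Theory*, 1973.
- Wang, J., Brunswic, L., and Sengupta, B. What exact recall costs, and what it misses. arXiv:2612.13325, 2026.
- Xiao, Q., Li, J., Wu, Z., Gokmen, T., and Chen, T. Dynamic symmetric point tracking: Tackling non-ideal reference in analog in-memory training. arXiv:2602.21321, 2026.
- Zenke, F. and Gerstner, W. Hebbian plasticity requires compensatory processes on multiple timescales. *Philosophical Transactions of the Royal Society B*, 2017.

---

# Appendix

## A Notations and Preliminaries

We write $\pi'=\partial_f\pi_f$. Sums involving $L_{ij}$ run over $j\ne i$, so $\sum_jL_{ij}\le1$. We use two standard facts. The semigroup $e^{tL}$ does not increase variance under $\pi$. For a continuous-time birth–death chain, it also maps nondecreasing functions to nondecreasing functions.

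**Lemma A.1 (Markov chain tree theorem; Leighton & Rivest, 1986).** *In a finite irreducible chain, $\pi(i)$ is proportional to the sum, over spanning trees directed towards $i$, of the product of the transition probabilities along the tree's edges.*

**Lemma A.2 (Slowing down).** *Suppose that a binary synapse has $c_f(t)\ge\lambda$ for all $f\in I$ and $t\in G$, where $\lambda\sqrt N\ge1$. Then a binary synapse on the same states has SNR at least one for all $f\in I$ and all ages in the dilated set $\lambda\sqrt N\,G$.*

*Proof.* Let $q=1/(\lambda\sqrt N)$. Replace $A$ by $(1-q)\mathrm{Id}+qA$ and $B$ by $(1-q)\mathrm{Id}+qB$. By (2), the new covariance is $q\,c_f(qt)$. ∎

## B Proofs of the Limits in Section 2

### B.1 Proof of Theorem 2.1: Conservation law

Each spanning tree has $M-1$ edges, with weights $fA_{uv}+(1-f)B_{uv}$. By Lemma A.1,

$$\pi_f(i)\propto\sum_{r=0}^{M-1}a_{ir}f^r(1-f)^{M-1-r},$$

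where the coefficients $a_{ir}\ge0$ do not depend on $f$. Let $(Y,K)$ equal $(i,r)$ with probability proportional to the corresponding summand. Then $Y\sim\pi_f$. For any fixed function $\psi$, differentiation gives

$$\partial_f\,\mathbb E\,\psi(Y,K)=\frac{\operatorname{Cov}(K,\psi(Y,K))}{f(1-f)}.\tag{3}$$

Put $V(f)=\operatorname{Var}(K)/(f(1-f))$, which equals $\partial_f\mathbb EK$ by (3). Since $0\le K\le M-1$,

$$\int_0^1V(f)\,df\le M-1,\qquad V(f)\le\frac{M^2}{4f(1-f)}.\tag{4}$$

Differentiating $\pi L=0$ gives $\pi(A-B)=-\pi'L$. Integrate (2) over time, and apply (3) with the vector $w-h_T$ held fixed:

$$\int_0^T\rho_f\,dt=\frac{\sqrt{f(1-f)}\;\pi'(w-h_T)}{\operatorname{sd}_\pi(w)}=\frac{\operatorname{Cov}\big(K,(w-h_T)(Y)\big)}{\sqrt{f(1-f)}\,\operatorname{sd}_\pi(w)}.\tag{5}$$

By Cauchy–Schwarz,

$$\Big|\int_0^T\rho_f\,dt\Big|\le\sqrt{V(f)}\;\frac{\operatorname{sd}_\pi(w-h_T)}{\operatorname{sd}_\pi(w)}\le2\sqrt{V(f)}.\tag{6}$$

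As $T\to\infty$, the vector $h_T$ tends to a constant, so the ratio in (6) tends to one. Both inequalities now follow from (4).

The soft-bound counter has states $y=0,\dots,d$ with $d=M-1$, and efficacy $w(y)=y$. A potentiation raises $y$ with probability $1-y/d$, and a depression lowers it with probability $y/d$. Then $\pi$ is $\operatorname{Binomial}(d,f)$, $(A-B)w=1$, and $Lw=f-w/d$. Hence $\rho_f(t)=d^{-1/2}e^{-t/d}$, whose squared area is $d$ for every $f$. ∎

### B.2 Proof of Lemma 2.2

Normalize $\pi w=0$ and $\operatorname{sd}_\pi(w)=1$. Write $h=h_t$ and define

$$v_i=\sum_jL_{ij}|h_j-h_i|,\qquad\alpha(t)=\sum_i\pi_i^2v_i,\qquad\beta(t)=\sum_{i,j}\pi_iL_{ij}(h_j-h_i)^2.$$

**Bound on $\beta$.** Stationarity gives $\frac d{dt}\sum_i\pi_ih_i^2=-\beta(t)$, so $\int_0^\infty\beta\le1$.

Consider the increment of $h$ caused by one event $x$ in state $i$. Its conditional mean given $x$ has variance $f(1-f)((A-B)h)_i^2$. This is at most the second moment of the increment, $\sum_jL_{ij}(h_j-h_i)^2$. By (2) and Jensen's inequality, $\rho_f^2\le\beta$. This proves the first claim.

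**Bound on $\alpha$.** Let $\Gamma(t)=\sum_{i,r}\pi_i\pi_r|h_i-h_r|$. It is locally Lipschitz and nonnegative, and $\Gamma(0)\le\sqrt2$. With $\operatorname{sgn}(0)=0$, convexity gives

$$|h_j-h_r|-|h_i-h_r|\ge\operatorname{sgn}(h_i-h_r)(h_j-h_i)+\mathbf 1\{i=r\}\,|h_j-h_i|.$$

Multiply by $\pi_r\pi_iL_{ij}$ and sum over $r,i,j$. The left side vanishes by stationarity. For almost every $t$, the right side equals $\Gamma'(t)/2+\alpha(t)$. Therefore $\int_0^\infty\alpha\le2^{-1/2}$.

**Combining the bounds.** Off the diagonal, $A_{ij}+B_{ij}\le L_{ij}/\min\{f,1-f\}$. Thus $|\rho_f|\le\sqrt3\sum_i\pi_iv_i$. Hölder's inequality and $\sum_i\pi_iv_i^2\le\beta$ give

$$\sum_i\pi_iv_i=\sum_i(\pi_i^2v_i)^{1/3}(\pi_iv_i^2)^{1/3}\le(M\alpha\beta)^{1/3}.$$

By Cauchy–Schwarz,

$$\int_0^\infty|\rho_f|^{3/2}\le3^{3/4}\sqrt M\int_0^\infty\sqrt{\alpha\beta}\le3^{3/4}2^{-1/4}\sqrt M\le2\sqrt M.\qquad∎$$

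### B.3 Proof of Theorem 2.3: Lifetime limits

Take a synapse, a horizon $T$ and a set $G$ as in Definition 1.1. Then $|G|\ge T/2$, and $\rho_f\ge N^{-1/2}$ on $G$. Lemma 2.2 gives $T\le2N$ and $T\le4\sqrt MN^{3/4}$.

By (4), some $f\in I$ has $V(f)\le\frac43M_\delta$. For this $f$, use (6), Cauchy–Schwarz and Lemma 2.2:

$$\frac T{2\sqrt N}\le\int_0^T\rho_f+\int_{[0,T]\setminus G}|\rho_f|\le2\sqrt{V(f)}+\sqrt{\varepsilon T}.$$

One of the last two terms is at least $T/(4\sqrt N)$. Hence either $T\le8\sqrt{NV(f)}\le10\sqrt{NM_\delta}$ or $T\le16\varepsilon N$. ∎

### B.4 Proof of Proposition 2.4

Let $\bar w(f)=\pi_fw\in(-1,1)$. Letting $T\to\infty$ in (5) gives

$$0\le\int_0^\infty\rho_f\,dt=\frac{\sqrt{f(1-f)}\;\bar w'(f)}{\sqrt{1-\bar w(f)^2}}\le\frac12\,\partial_f\arcsin\bar w(f).$$

The right side has integral at most $2$ over $I$. So some $f\in I$ has area at most $2/\delta$, and Markov's inequality finishes the proof. ∎

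## C Proofs for the Tracking Synapse

### C.1 Proof of Theorem 3.1: Memory curve of Algorithm 1

Since $\theta'\le16/3$ on $I$, the number of states is $Jm\le m+6\delta m^2$.

Number the states by $y=jm+P$. The synapse is then a birth–death chain made of $J$ *blocks*, which are joined by the *links* in steps 3 and 4. Let

$$C_y=f\pi(y)A_{y,y+1}=(1-f)\pi(y+1)B_{y+1,y}.$$

Substituting into (2) gives

$$c_f(t)=2\sum_yC_y\big(h_t(y+1)-h_t(y)\big).\tag{7}$$

**Concentration of the reference.** Choose $j_*\in\{0,\dots,J-1\}$ such that $u:=m(\theta(f)-\theta(Q_{j_*}))\in[0,1)$. For $y$ in block $j$, detailed balance gives

$$\pi(y+1)/\pi(y)=e^{\theta(f)-\theta(Q_j)}=e^{(u+j_*-j)/m}.$$

Thus $z_j:=\pi(jm)$ satisfies $z_{j+1}=z_je^{u+j_*-j}$. Use this recursion also to define $z_J$, and write $z=z_{j_*}$. For $r\ge0$ and indices in range,

$$z_{j_*+r}\le z\,e^{r(3-r)/2},\qquad z_{j_*-r}\le z\,e^{-r(r+1)/2}.$$

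Summing gives $\sum_{j=0}^Jz_j\le9z$. On block $j$, the law $\pi$ is monotone and lies between $z_j$ and $z_{j+1}$. On block $j_*$ it is at least $z$. Therefore

$$\sum_j\max_{y\in\text{block }j}\pi(y)\le18z,\qquad\frac1{18m}\le z\le\frac1m.\tag{8}$$

**Signal with a frozen reference.** Let $h_t^0$ be the analogue of $h_t$ with the links removed. It is nondecreasing on each block. If we replace $h_t$ by $h_t^0$ in (7), every edge inside a block therefore contributes a nonnegative amount.

In block $j_*$, the upward and downward rates sum to at most one. They differ by $f-Q_{j_*}\in[0,1/(4m)]$. Start the frozen chain at either end of this block, and let $Z_t$ be its distance from that end. The drift of $Z_t^2$ is at most $2m/(4m)+1=3/2$, including at the boundaries. For $t\le m^2/24$, this yields

$$\mathbb P(Z_t\ge m/2)\le6t/m^2\le1/4.$$

So $h_t^0$ is at least $1/2$ at the top of the block and at most $-1/2$ at the bottom. Every edge inside this block has $C_y\ge f(1-f)z\ge3z/16$. Consequently,

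$$\sum_{\text{edges inside blocks}}C_y\big(h_t^0(y+1)-h_t^0(y)\big)\ge\frac{3z}{16}\,\mathbf 1\{t\le m^2/24\}.\tag{9}$$

**Effect of the moving reference.** Links are crossed at rate at most $\eta$. Coupling the two chains until the first crossing gives $\|h_t-h_t^0\|_\infty\le2\eta t$.

Inside a block, $C_y$ is monotone and at most $\pi(y)$. Extended by zero at both ends, it has total variation at most twice the maximum of $\pi$ on that block. By summation by parts and (8), replacing $h_t^0$ by $h_t$ changes the sum in (9) by at most $72\eta tz$.

Each link has $C_y\le\eta\pi(y)$, so the links contribute at most $36\eta z$ in absolute value to the sum in (7). Altogether,

$$c_f(t)\ge\frac{3z}8\,\mathbf 1\{t\le m^2/24\}-144\,\eta\,(1+t)\,z.$$

The bounds on $z$ in (8) complete the proof. ∎

### C.2 Proof of Corollary 3.2

The upper bound is Theorem 2.3. For the lower bound, let $m$ be the largest even integer not exceeding

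$$\min\big\{M/2,\ \sqrt{M/(12\delta)},\ \sqrt N/96\big\}.$$

This minimum is at least $2$, and $m+6\delta m^2\le M$. Take $\eta=1/(5000m^2)$. For $t\le m^2/24$ we have $1+t\le m^2/3$, so Theorem 3.1 gives $c_f(t)\ge1/(96m)$. By Lemma A.2,

$$T_0\ge m\sqrt N/2304=\Omega\big(\min\{N,\sqrt{NM_\delta}\}\big).$$

Finally, $M_\delta=\Omega(N)$ is equivalent to $M=\Omega(\sqrt N+\delta N)$. ∎

### C.3 Proof of Corollary 3.3

Let $R$ be the least integer with $4^R\ge24T$. Take $R$ tracking synapses, with $m=2,4,\dots,2^R$. Together they have $O(\sqrt T+\delta T)$ states. For each $t\le T$, one of them has $\sqrt{24t}\le m\le10\sqrt{1+t}$. By Theorem 3.1, the average of their covariances is at least

$$\frac1{480R\sqrt{1+t}}-72\eta(1+T).$$

Merge them into one synapse on the disjoint union of their states. At each event, with probability $\gamma$ and independently of the input, it resets to a fixed state of a uniformly chosen component.

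The stationary law gives each component mass $1/R$. Within a component, it is the law reached from the reset state after a geometric number of events. As $\gamma\to0$, this converges to the stationary law of that component. The convergence is uniform on $I$, because each component is irreducible and aperiodic, with nonzero transition probabilities bounded below on $I$.

By (2), the covariance of the merged synapse converges to the average above, uniformly on $I\times[0,T]$. Choosing first $\eta$ and then $\gamma$ small enough gives $c_f(t)\ge1/(500R\sqrt{1+t})$. ∎

## D Proofs for the Chopped Synapse

Let $p(s)=(1-(2f-1)s)/2$ and $p_i=p(s_i)\in[3/8,5/8]$. Stage $i$ visits the state $(i,1)$ with probability $p_i$. The stationary law is

$$\pi(i,0)=1/\tau,\qquad\pi(i,1)=p_i/\tau.$$

Let $S$ be the set of states with efficacy $+1$. Put $g_t=e^{tL}\mathbf 1_S$ and $H_i(t)=g_t(i,0)$. We first show that the signal is positive unless the ring started at $(0,0)$ is likely to be in $S$. We then locate those times.

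### D.1 Lower bound on the signal

**Lemma D.1.** *For all $t\ge0$,*

$$c_f(t)\ge\frac{4f(1-f)}{\tau(n-1)}\Big[\frac{11k}{96}-nH_0(t)-n\int_0^te^{-u}H_0(t-u)\,du\Big].$$

*Proof.* Let $D_i=H_{i+1}-H_i$ and $b_i=g_t(i,1)-H_i$. By (2),

$$c_f(t)=\frac{4f(1-f)}\tau\sum_is_i\big(D_i(t)-b_i(t)\big).\tag{10}$$

The backward equations are $\dot H_i=p_ib_i+(1-p_i)D_i$ and $\dot g_t(i,1)=D_i-b_i$. Hence $\dot b_i=p_iD_i-(1+p_i)b_i$. Since $b_i(0)=0$,

$$s_ib_i(t)=\int_0^t\kappa_u(s_i)\,D_i(t-u)\,du,\qquad\kappa_u(s):=s\,p(s)\,e^{-(1+p(s))u}.\tag{11}$$

For $|s|\le1/2$ we have $|sp'(s)|\le1/8$, so

$$|\kappa_u'(s)|\le\Big(\frac34+\frac{5u}{64}\Big)e^{-11u/8}\le\frac34e^{-5u/4}.$$

For any function $\kappa$, summation by parts around the ring gives

$$\sum_{i=0}^{n-1}\kappa(s_i)D_i=\sum_{i=1}^{n-1}\big(\kappa(s_{i-1})-\kappa(s_i)\big)(H_i-H_0).$$

Put $\Sigma=\sum_iH_i$. Using $s_{i-1}-s_i=1/(n-1)$ and $H_i\ge0$, we obtain

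$$\sum_is_iD_i=\frac{\Sigma-nH_0}{n-1},\qquad\Big|\sum_i\kappa_u(s_i)D_i\Big|\le\frac34e^{-5u/4}\,\frac{\Sigma+nH_0}{n-1}.\tag{12}$$

It remains to bound $\Sigma$. Since $\pi g_t=\pi(S)$,

$$\Sigma+\sum_ip_i\,g_t(i,1)=Z,\qquad Z:=\sum_{i=a}^{a+k-1}(1+p_i)\in\Big[\frac{11k}8,\frac{13k}8\Big].\tag{13}$$

The sum $\Sigma_1=\sum_ig_t(i,1)$ satisfies $\dot\Sigma_1=\Sigma-\Sigma_1$. By (13),

$$Z-\tfrac{13}8\Sigma_1\le\dot\Sigma_1\le Z-\tfrac{11}8\Sigma_1.$$

It starts at $k\in[8Z/13,8Z/11]$ and therefore stays in this interval. Applying (13) again gives $6Z/11\le\Sigma\le10Z/13$ at all times.

Insert (11) and (12) into (10). Since $\int_0^\infty\frac34e^{-5u/4}du=\frac35$, the terms containing $\Sigma$ contribute to the bracket at least

$$\frac{6Z}{11}-\frac35\cdot\frac{10Z}{13}=\frac{12Z}{143}\ge\frac{11k}{96}.$$

For the terms containing $H_0$, use $\frac34e^{-5u/4}\le e^{-u}$. ∎

### D.2 Concentration of the ring position

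Let $\varphi_j=\sum_{i<j}(1+p_i)$ for $0\le j\le n$. The expected visits to $S$ are the intervals

$$\mathcal V_r=[\,r\tau+\varphi_a,\ r\tau+\varphi_{a+k}\,],\qquad r=0,1,2,\dots$$

**Lemma D.2.** *If $t\ge0$ has distance more than $k$ from every $\mathcal V_r$, then $H_0(t)\le4(t+n)/k^2$.*

*Proof.* Start at $(0,0)$, and let $U_j$ be the time at which $j$ stages have been completed. Stage durations are independent, with means $1+p_i$ and variances $1+2p_i-p_i^2\le2$. Thus $\operatorname{Var}U_j\le2j$, and $\mathbb EU_{rn+j}=r\tau+\varphi_j$ for $0\le j\le n$.

Let $\mathcal V_r$ be the first interval to the right of $t$. Being in $S$ at time $t$ requires either $U_{rn+a}\le t$, or $r\ge1$ and $U_{(r-1)n+a+k}>t$. Each event is a deviation of more than $k$ from the mean.

Both indices are at most $rn+a$, and $rn+a\le t+n$. The last inequality is clear for $r=0$. For $r\ge1$, it follows from $(r-1)n+a\le\mathbb EU_{(r-1)n+a+k}\le t$. Chebyshev's inequality now bounds the probability of each event by $2(t+n)/k^2$. ∎

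### D.3 Proof of Theorem 3.4: Memory curve of Algorithm 2

In both cases, $t$ has distance more than $2k$ from every $\mathcal V_r$:

- If $a=n-k$, then $\mathcal V_r\subseteq[(r+1)\tau-2k,(r+1)\tau]$. Its $2k$-neighborhood lies in $\mathcal E$.
- If $a=n/2$, then $k\le n/16$ places this neighborhood in $r\tau+[9n/16,17n/16]$. It is disjoint from $\mathcal E\subseteq\tau\mathbb Z+[-n/4,n/4]$.

The assumptions give $t+n\le n^2/(384\ell^3)$. By Lemma D.2,

$$H_0(t-u)\le\frac1{96\ell}\qquad\text{for }0\le u\le\min\{k,t\}.$$

The range $u>k$ contributes at most $e^{-k}\le1/k\le1/(96\ell)$ to the integral in Lemma D.1. The bracket in that lemma is therefore at least $11k/96-3k/96=k/12$. Hence

$$c_f(t)\ge\frac34\cdot\frac2{3n}\cdot\frac1n\cdot\frac k{12}=\frac1{24\,\ell\,n}.\qquad∎$$

### D.4 Proof of Corollary 3.5

**(i)** Let $\varepsilon>0$, and let $\ell$ be the least even integer with $\ell\ge8/\varepsilon$. If $[0,T]$ meets $r\ge1$ of the intervals in $\mathcal E$, then $T\ge r\tau-4k\ge rn$. So $\mathcal E$ occupies at most a fraction $8k/n\le\varepsilon$ of $[0,T]$.

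Let $n$ be the largest multiple of $\ell$ not exceeding $\min\{M/2,\sqrt N/(24\ell)\}$. If $n\ge768\ell^3$, then Theorem 3.4 with $a=n-k$ and Lemma A.2 give

$$T_\varepsilon\ge\frac{\sqrt N}{24\ell n}\cdot\frac{n^2}{768\ell^3}=\Omega\big(\varepsilon^5\min\{N,M\sqrt N\}\big).$$

Otherwise $\min\{M,\sqrt N\}=O(\varepsilon^{-4})$, and the claim follows from $T_\varepsilon\ge T_0=\Omega(\sqrt N)$ in Corollary 3.2.

Conversely, Theorem 2.3 gives $T_\varepsilon\le4\sqrt MN^{3/4}$. Thus $T_\varepsilon=\Omega(N)$ forces $M=\Omega(\sqrt N)$.

**(ii)** Take $\ell=16$, and choose $n$ as in (i) with $\lfloor N/2\rfloor$ in place of $N$. For $M$ and $N$ above an absolute constant, $n\ge768\ell^3$. Use $a=n-k$ in one group and $a=n/2$ in the other, and slow both by the same factor. Theorem 3.4 and Lemma A.2 then cover every age up to $\Omega(\min\{N,M\sqrt N\})$.

For necessity, fix any $f\in I$. One of the two groups covers at least half of the ages, so Theorem 2.3 applies to it with $I=\{f\}$ and $\varepsilon=1/2$. ∎
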